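\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{Theo}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}

\title{On how closely finite samples determine a species sampling prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two nonparametric priors whose random measures can be coupled closely in total variation generate nearly the same samples of a given size. In this paper we study the converse. We consider two proper species sampling priors, with a common non-atomic base measure, that assign the same law to $n$ observations. We first show that they can be coupled at expected total variation distance $O(\E K_n/n)$, where $K_n$ is the number of distinct observations. We then determine the worst-case distance, up to powers of $\log n$, under any concave bound on the growth of $\E K_m$. It is $n^{-\min\{1-\sigma/2,\,2-2\sigma\}}$ for a bound of order $m^\sigma$, $0<\sigma<1$, and it is $\min\{k/n,(k/n^2)^{1/3},1\}$ for priors with at most $k\ge2$ atoms. When one prior is a fixed Dirichlet process, the worst case has exact order $1/n$. When it is a Pitman--Yor process with positive concentration and discount $\sigma\ge2/3$, the order is $n^{-2(1-\sigma)}$ up to logarithms. Both orders are attained by stick-breaking processes with independent and identically distributed length variables.
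\end{abstract}

\section{Introduction}

Bayesian nonparametrics offers many discrete priors, from the Dirichlet process (Ferguson, 1973) to stick-breaking processes with exchangeable length variables (Gil-Leyva and Mena, 2023). Choosing among them requires knowing when a more elaborate prior really differs from a simpler one. Perusqu\'ia, Diaz and Mena (2023) proposed to construct two random measures $P$ and $P'$ on the same atoms and to bound $\E\,\TV(P,P')$ through the Kullback--Leibler divergence. If this expectation is small, the priors generate similar samples and the elaborate one has little to add.

It is natural to ask whether every similarity between priors is detected by such a coupling. Suppose that two priors cannot be told apart from $n$ observations. How closely can their random measures be coupled? By the representation theorem of Kingman (1978), the priors coincide if they agree for every $n$, so we are asking for a finite form of the uniqueness in that theorem. The answer is also the accuracy with which a prior is identified by an unlimited number of independent groups of $n$ observations.

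For priors with at most $k$ atoms, matching empirical frequencies gives the bound $\sqrt{k/n}$. It is known that one can do better on a fixed finite alphabet. The order is $1/n$ for two letters (Tian, Kong and Valiant, 2017), and a bound of order $k/n$ for $k$ letters follows from the Jackson theorem of Newman and Shapiro (1964); see also Li, Rabani, Schulman and Swamy (2015). A single sample recovers $k$ ranked weights only when $n\gg k/\log k$ (Valiant and Valiant, 2011; Han, Jiao and Weissman, 2018). The closest results in the unlabelled case come from quantum query complexity. There, degree about $\sqrt k$ is sufficient and necessary to approximate particular functionals, such as the distance from uniformity, to constant accuracy (Bravyi, Harrow and Hassidim, 2011; Bun, Kothari and Thaler, 2018). To our knowledge, the optimal coupling rate was not known for $k$ unlabelled atoms, nor for priors with infinitely many.

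We show that, up to logarithms, the answer is
\begin{equation}\label{answer}
\max_{\sqrt n\le m\le n^2}\ \frac{\E K_m}{(nm)^{2/3}},
\end{equation}
where $K_m$ is the number of distinct values among $m$ observations. This quantity bounds the distance from a proper species sampling prior to every other one with the same base measure and the same law of $n$ observations. For each non-degenerate curve $m\mapsto\E K_m$, it is attained by some pair of priors whose curves lie below that one.

The paper is organised as follows. Section~\ref{prelim} fixes the notation. Section~\ref{general} contains the general upper and lower bounds, Section~\ref{sb} treats stick-breaking processes, and Section~\ref{disc} discusses what remains open. All proofs are in the supplementary material.

\section{Preliminaries}\label{prelim}

\subsection{Species sampling and stick-breaking processes}

Fix a non-atomic probability measure $P_0$ on a Polish space. Throughout, a \emph{prior} is the law $Q$ of a proper species sampling process $P=\sum_iw_i\delta_{z_i}$. Here the $z_i$ are independent and identically distributed (iid) from $P_0$ and independent of the ranked weights
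\[
w\in\nabla=\Big\{w_1\ge w_2\ge\dots\ge0:\ \sum_iw_i=1\Big\}.
\]
Given $P$, the observations $X_1,X_2,\dots$ are iid from $P$. The law of $(X_1,\dots,X_n)$ is determined by that of the partition of $\{1,\dots,n\}$ induced by the ties (Pitman, 2006). We write $\tilde w_j$ for the weight of the $j$th distinct value to appear. The sequence $\E K_m=\E\sum_i\{1-(1-w_i)^m\}$ is nondecreasing and concave.

A stick-breaking process has weights $v_j\prod_{i<j}(1-v_i)$, before ranking. Independent length variables $v_j\sim Be(1-\sigma,\theta+j\sigma)$ give the Pitman--Yor process with discount $\sigma$ and concentration $\theta$. It is the Dirichlet process if $\sigma=0$, and it has $\E K_m\asymp m^\sigma$ if $0<\sigma<1$. In this family the stick-breaking weights have the law of $(\tilde w_j)$ (Pitman, 2006).

\subsection{Two distances between priors}

For priors $Q$ and $Q'$, with expectations $\E$ and $\E'$, let $\delta_n(Q,Q')$ be the total variation distance between the two laws of $(X_1,\dots,X_n)$. Let
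\[
W(Q,Q')=\inf\E\,\TV(P,P'),
\]
where the infimum is over couplings of $P\sim Q$ and $P'\sim Q'$. Transport distances between priors, with a Wasserstein cost, appear in Nguyen (2016) and Catalano and Lavenant (2024). Coupling the observations one by one gives $\delta_n\le nW$.

Let $\mathcal L$ be the class of $1$-Lipschitz functions on $[0,\infty)$ with $f(0)=0$. For $w,w'\in\nabla$,
\begin{equation}\label{dual}
\|w-w'\|_1=\int_0^\infty\big|\#\{i:w_i>t\}-\#\{i:w_i'>t\}\big|\,dt
=\sup_{f\in\mathcal L}\Big|\sum_if(w_i)-\sum_if(w_i')\Big|.
\end{equation}
The supremum does not depend on the order of the weights, so it is at most $2\TV(P,P')$. Equality holds when the ranked weights share their atoms. Hence
\begin{equation}\label{ranked}
W(Q,Q')=\tfrac12\inf\E\|w-w'\|_1 .
\end{equation}
Below, $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

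\section{Distance between priors that agree on $n$ observations}\label{general}

\subsection{Upper bounds}

The contribution of an atom of weight $x$ turns out to be
\[
\omega_n(x)=\min\Big\{\frac1n,\ \Big(\frac xn\Big)^{2/3},\ x\Big\},
\]
whose three branches meet at $x=n^{-1/2}$ and $x=n^{-2}$. Put $\Omega_n(Q)=\E\sum_i\omega_n(w_i)$. Since $\omega_n$ is concave and vanishes at zero, $\Omega_n(Q)\ge\omega_n(1)=1/n$.

\begin{Theo}\label{upper}
Let $n\ge2$, and let $Q$ and $Q'$ be priors with $\delta_n(Q,Q')\le e^{-3n}$. Then
\begin{align}
W(Q,Q')&\le C\,\frac{\E K_n}{n},\label{upA}\\
W(Q,Q')&\le C(\log n)^5\,\Omega_n(Q).\label{upB}
\end{align}
\end{Theo}

The right-hand sides involve $Q$ only, so no tail condition is imposed on $Q'$. The proof, in Appendix~\ref{proofs3}, rests on the following fact. The law of $n$ observations almost determines the law of an experiment in which $B$ sampled atoms reveal $\sqrt{w_i}$ with noise of size $\sqrt B/n$. Reading every sampled atom in this way gives \eqref{upA}. When the atoms are numerous it is better to read few of them, because the \emph{law} of $B$ readings determines the histogram of the weights to within about $1/B$. For $k$ comparable atoms the two errors are $\sqrt{kB}/n$ and $1/B$, and balancing them explains the cube root below.

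\subsection{Matching lower bounds}

\begin{Theo}\label{finite}
For $k,n\ge2$, let $W^*(k,n)$ be the supremum of $W(Q,Q')$ over pairs of priors with at most $k$ atoms and $\delta_n(Q,Q')=0$. Then
\[
c\,r(k,n)\le W^*(k,n)\le C(\log n)^5\,r(k,n),\qquad
r(k,n)=\min\Big\{\frac kn,\Big(\frac k{n^2}\Big)^{1/3},1\Big\}.
\]
If $k\le\sqrt n$, the logarithmic factor can be removed.
\end{Theo}

Theorem~\ref{finite} is also a Jackson theorem for symmetric functions. Consider symmetric functionals of a distribution on $k$ points that are $1$-Lipschitz in total variation. By the Hahn--Banach and Kantorovich--Rubinstein theorems, $W^*(k,n)/2$ is their worst-case error of best approximation by polynomials of degree $n$. Equivalently, it is the smallest uniform bias that can be guaranteed for each such functional with $n$ observations.

We now allow infinitely many atoms.

\begin{Theo}\label{growth}
Let $\varphi$ be a nondecreasing concave sequence with $\varphi(1)=1<\varphi(2)\le2$. Let $W^*(\varphi,n)$ be the supremum of $W(Q,Q')$ over pairs of priors with $\delta_n(Q,Q')=0$ and $\E K_m,\E'K_m\le\varphi(m)$ for all $m$. For $n\ge2$,
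\[
c\,\{\varphi(2)-1\}\,\rho_n\le W^*(\varphi,n)\le C(\log n)^6\rho_n,\qquad
\rho_n=\max_{\sqrt n\le m\le n^2}\frac{\varphi(m)}{(nm)^{2/3}}.
\]
The upper bound requires the growth condition for one of the two priors only.
\end{Theo}

If $\varphi(m)\asymp m^\sigma$, there is a phase transition:
\[
\rho_n\asymp\begin{cases}n^{-(1-\sigma/2)},&0<\sigma\le2/3,\\ n^{-2(1-\sigma)},&2/3\le\sigma<1.\end{cases}
\]
Below $\sigma=2/3$ the rate comes from weights near $n^{-1/2}$, and above it from weights near $n^{-2}$. If $\varphi(m)\asymp(\log m)^a$ as $m\to\infty$, with $a\ge0$, then \eqref{upA} and the lower bound give the exact order $W^*(\varphi,n)\asymp(\log n)^a/n$.

\section{Stick-breaking processes}\label{sb}

The pairs behind Theorems~\ref{finite} and \ref{growth} are constructed for the purpose. We now fix one prior and consider
\[
W_n(Q)=\sup\{W(Q,Q'):\delta_n(Q,Q')=0\}.
\]
This measures how much any competing prior can add to $Q$ while keeping the same law of $n$ observations.

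\begin{Theo}\label{stick}
Let $\theta>0$ and $n\ge2$. The following hold with constants that depend only on $\theta$ and $\sigma$.
\begin{enumerate}
\item[(i)] If $Q$ is a stick-breaking prior with exchangeable length variables and $Be(1,\theta)$ marginals, then $W_n(Q)\le C(\log n)^2/n$.
\item[(ii)] If $Q$ is the Dirichlet prior with concentration $\theta$, then $c/n\le W_n(Q)\le C/n$.
\item[(iii)] If $Q$ is the Pitman--Yor prior with concentration $\theta$ and $2/3\le\sigma<1$, then
\[
c\,n^{-2(1-\sigma)}\le W_n(Q)\le C(\log n)^6\,n^{-2(1-\sigma)}.
\]
\end{enumerate}
The lower bounds are attained by stick-breaking priors whose length variables are iid and take finitely many values.
\end{Theo}

Part (i) covers the geometric and Dirichlet-driven processes compared by Perusqu\'ia, Diaz and Mena (2023), uniformly in the tie probability of the length variables. The proof is in Appendix~\ref{proofs4}.

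\section{Discussion}\label{disc}

Priors that agree on $n$ observations can be constructed on the same atoms with close weights, and the worst-case error is given by \eqref{answer} up to logarithms. Three questions remain. We have not determined the correct logarithmic factors in general. For an individual Pitman--Yor prior with $0<\sigma<2/3$, Theorem~\ref{growth} gives an upper bound that we do not claim to be sharp. Finally, Theorem~\ref{upper} requires the sample laws to agree up to an exponentially small error, and the optimal dependence on a larger $\delta_n$ is open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bravyi, S., Harrow, A. W. and Hassidim, A. (2011). Quantum algorithms for testing properties of distributions. \emph{IEEE Trans. Inform. Theory} 57.
\item Bun, M., Kothari, R. and Thaler, J. (2018). The polynomial method strikes back: tight quantum query bounds via dual polynomials. \emph{Proc. STOC}.
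\item Catalano, M. and Lavenant, H. (2024). Hierarchical integral probability metrics: a distance on random probability measures with low sample complexity. arXiv:2402.00423.
\item Dwork, C., Naor, M., Pitassi, T. and Rothblum, G. N. (2010). Differential privacy under continual observation. \emph{Proc. STOC}.
\item Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1.
\item Gil-Leyva, M. F. and Mena, R. H. (2023). Stick-breaking processes with exchangeable length variables. \emph{J. Amer. Statist. Assoc.} 118.
\item Gnedin, A. and Pitman, J. (2005). Regenerative composition structures. \emph{Ann. Probab.} 33.
\item Han, Y., Jiao, J. and Weissman, T. (2018). Local moment matching. \emph{Proc. COLT}.
\item Kingman, J. F. C. (1978). The representation of partition structures. \emph{J. London Math. Soc.} 18.
\item Li, J., Rabani, Y., Schulman, L. J. and Swamy, C. (2015). Learning arbitrary statistical mixtures of discrete distributions. \emph{Proc. STOC}.
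\item Mastroianni, G. and Totik, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. \emph{Constr. Approx.} 16.
\item Newman, D. J. and Shapiro, H. S. (1964). Jackson's theorem in higher dimensions. In \emph{On Approximation Theory}. Birkh\"auser.
\item Nguyen, X. (2016). Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure. \emph{Bernoulli} 22.
\item Perusqu\'ia, J. A., Diaz, M. and Mena, R. H. (2023). On a divergence-based prior analysis of stick-breaking processes. arXiv:2308.11868.
\item Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Springer.
\item \v Spalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.
\item Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society.
\item Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. \emph{Proc. NeurIPS}.
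\item Valiant, G. and Valiant, P. (2011). Estimating the unseen. \emph{Proc. STOC}.
\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62.
\end{list}}

\newpage
\section*{Supplementary material}
\appendix

\section{Auxiliary results}

A \emph{polynomial of degree at most $n$} on $\nabla$ is a linear combination of the functions
\[
m_a(w)=\sum_{i_1,\dots,i_k\text{ distinct}}w_{i_1}^{a_1}\cdots w_{i_k}^{a_k},\qquad a_j\ge1,\quad |a|=\sum_ja_j\le n .
\]

\begin{Lemma}\label{poly}
Every such polynomial $q$ satisfies $|\E q-\E'q|\le2(2e)^n\,\delta_n(Q,Q')\sup_\nabla|q|$.
\end{Lemma}

\begin{proof}
Multiply each $m_a$ by $(\sum_iw_i)^{n-|a|}$. This turns $q$ into a homogeneous form $\bar q(w)=\sum\Psi(i_1,\dots,i_n)w_{i_1}\cdots w_{i_n}$, where $\Psi$ is symmetric and depends only on the ties among its arguments. Thus $\E q$ is the mean of a function of the sample partition. With $\mathbf e_i$ the unit vectors, polarisation gives
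\[
\Psi(i_1,\dots,i_n)=\frac1{n!}\sum_{A\subset\{1,\dots,n\}}(-1)^{n-|A|}\,\bar q\Big(\sum_{l\in A}\mathbf e_{i_l}\Big).
\]
Hence $|\Psi|\le2^n(n^n/n!)\sup|q|\le(2e)^n\sup|q|$.
\end{proof}

The next lemma compares functions of the unobserved weights of the sampled atoms.

\begin{Lemma}\label{key}
Suppose that $\delta_n(Q,Q')\le e^{-3n}$ and $1\le r\le n/4$. For each partition $\pi$ of $\{1,\dots,r\}$, with $k$ blocks, let $H_\pi$ be an entire function on $\mathbb C^k$ such that, for some $\gamma_{\pi,j}\ge0$,
\[
|H_\pi(x)|\le\exp\Big(\sum_{j=1}^k\gamma_{\pi,j}|x_j|^{1/2}\Big),\qquad\sum_{j=1}^k\gamma_{\pi,j}^2\le\frac{n^2}{64}.
\]
Let $H=H_\pi(\tilde w_1,\dots,\tilde w_{K_r})$, where $\pi$ is the partition induced by $X_1,\dots,X_r$. Then $|\E H-\E'H|\le6e^{-n/2}$.
\end{Lemma}

\begin{proof}
The function $F_w(z)=z^r\,\E[H_\pi(z\tilde w_1,\dots,z\tilde w_{K_r})\mid w]$ is entire. The $\tilde w_j$ belong to distinct atoms, so their sum is at most one. By the Cauchy--Schwarz inequality,
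\[
|F_w(z)|\le\exp(n/4+\sqrt e\,n/8)\le e^{n/2},\qquad|z|\le e.
\]
A partition with block sizes $n_j$ and a Taylor monomial $\prod_jx_j^{b_j}$ of $H_\pi$ contribute to $F_w(z)$ a multiple of $z^{|a|}m_a(w)$, with $a_j=n_j+b_j$. So the sum $q(w)$ of the Taylor coefficients of $F_w$ of orders $0,\dots,n$ is a polynomial of degree at most $n$. Cauchy's estimate gives $|F_w(1)-q(w)|\le e^{-n/2}$, and so $|q|\le2e^{n/2}$. By Lemma~\ref{poly}, $|\E q-\E'q|\le4e^{n/2}(2e)^ne^{-3n}\le4e^{-n/2}$.
\end{proof}

Let $\xi$ have the Jackson density $h(t)=\frac3{2\pi}(\sin t/t)^4$, for which $\E\xi^2=3/4$. Since $h$ is the square of a function with Fourier transform supported in $[-2,2]$, Plancherel's theorem gives
\begin{equation}\label{planch}
\int_{\mathbb R}|h(t-z)|\,dt\le e^{4|z|},\qquad z\in\mathbb C.
\end{equation}
A \emph{reading of $x\ge0$ at precision $\lambda$} is the variable $(\sqrt x+\xi/\lambda)^2$. Different readings use independent copies of $\xi$. Their error satisfies
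\begin{equation}\label{readerr}
\E\big|(\sqrt x+\xi/\lambda)^2-x\big|\le2\sqrt x/\lambda+1/\lambda^2 .
\end{equation}
If $G$ is measurable and $|G|\le1$, its mean at readings of $x_1,\dots,x_k$ is
\[
H(x)=\int G\big(t_1^2/\lambda_1^2,\dots,t_k^2/\lambda_k^2\big)\prod_jh\big(t_j-\lambda_j\sqrt{x_j}\big)\,dt .
\]
This is entire and even in each $\sqrt{x_j}$. It is therefore entire in $x$, and \eqref{planch} gives
\begin{equation}\label{readgrowth}
|H(x)|\le\exp\Big(4\sum_j\lambda_j|x_j|^{1/2}\Big),\qquad x\in\mathbb C^k .
\end{equation}

\begin{Lemma}\label{glue}
Let a Markov kernel produce an output $O$, in a standard Borel space, from $w$. Suppose that the laws of $O$ under $Q$ and $Q'$ are within $\eta$ in total variation. For each $f\in\mathcal L$ let $\Lambda_O(f)$ be an estimate of $\sum_if(w_i)$, and let $\mathrm{err}=\sup_{f\in\mathcal L}|\sum_if(w_i)-\Lambda_O(f)|$ be measurable. Then
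\[
W(Q,Q')\le\eta+\tfrac12(\E\,\mathrm{err}+\E'\mathrm{err}).
\]
\end{Lemma}

\begin{proof}
Couple the two outputs so that they differ with probability at most $\eta$. Draw $w$ and $w'$ from their conditional laws given the respective outputs. When the outputs agree, \eqref{dual} bounds $\|w-w'\|_1$ by the sum of the two errors. Now apply \eqref{ranked}.
\end{proof}

Write $\Sigma_d=\{y\in[0,\infty)^d:\sum_jy_j\le1\}$. For $n\ge2$, let $S=\lceil\log_2n\rceil$ and $M=2^S$, and equip $\mathbb R^M$ with the norm
\[
\|Z\|_*=\frac1M\sum_{j=1}^M\Big|\sum_{l\le j}Z_l\Big|+\Big|\sum_{l\le M}Z_l\Big|.
\]
The next proof adds noise on dyadic intervals, as in Dwork, Naor, Pitassi and Rothblum (2010).

\begin{Lemma}\label{hist}
For every integer $b\ge0$ there is a Markov kernel $Z\mapsto\hat Z$ on $\Sigma_M$ with
\[
\E\|\hat Z-Z\|_*\le CS^{3/2}/(b+1).
\]
Uniformly in $Z$, it is within $n^{-3}$ in variation norm of a signed kernel that is a polynomial of degree at most $b$ in $Z$.
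\end{Lemma}

\begin{proof}
If $b<6S$, take $\hat Z=0$. Otherwise let $\lambda=b/\{8e(S+1)\}$. For each dyadic interval $I\subset\{1,\dots,M\}$ observe $t_I=\lambda Z(I)+\xi_I$, where $Z(I)=\sum_{l\in I}Z_l$. Each initial segment is a disjoint union of at most $S+1$ such intervals, so its mass is estimated with mean absolute error at most $\sqrt{S+1}/\lambda$. These estimates are the partial sums of a vector in $\mathbb R^M$. Let $\hat Z$ be a measurably chosen nearest point of $\Sigma_M$ to that vector. This at most doubles the error, which proves the first claim.

The observations have density $\prod_Ih(t_I-\lambda Z(I))$, and $\sum_IZ(I)\le S+1$. If $Z$ is replaced by $zZ$ with $|z|=e$, then by \eqref{planch} the $L^1$ norm of this density is at most $e^{b/2}$. By Cauchy's formula, its Taylor polynomial of degree $b$ in $Z$ has $L^1$ error at most $e^{-b/2}\le n^{-3}$.
\end{proof}

The last lemma is a divided-difference construction in the spirit of \v Spalek (2008).

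\begin{Lemma}\label{moments}
There are constants $c_0,C_0>0$ with the following property. For every integer $D\ge1$ there are finitely supported probability measures $\tau_0,\tau_1$ on $\mathbb Z\cup\{\pm\frac13,\pm\frac23\}$, with the same moments up to order $2D$, such that
\[
\tau_0\{\tfrac13\}=0,\qquad\tau_1\{\tfrac13\}\ge c_0,\qquad\int t^2e^{t^2/(2D)}\,\tau_b(dt)\le C_0\quad(b=0,1).
\]
\end{Lemma}

\begin{proof}
Let $L(t)=(t^2-\frac19)(t^2-\frac49)\prod_{l=-D}^D(t-l)$. Give each zero $t$ of $L$ the signed mass $(D!)^2/L'(t)$. This measure is a divided difference, so it annihilates polynomials of degree at most $2D$. For an integer $l$ with $|l|\le D$,
\[
\frac{(D!)^2}{(D+l)!\,(D-l)!}=\prod_{i=1}^{|l|}\Big(1-\frac{|l|}{D+i}\Big)\le e^{-l^2/(2D)},
\]
so the mass at $l$ has modulus at most $Ce^{-l^2/(2D)}/(1+l^4)$. At the other four zeros the modulus lies between two positive constants, because $\prod_{l=1}^D(1-t^2/l^2)$ lies between $\sin(\pi t)/(\pi t)$ and $1$. Normalise the positive and negative parts, and call $\tau_1$ the one that charges $\frac13$.
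\end{proof}

\section{Proofs of main results}

\subsection{Proofs of Section~\ref{general}}\label{proofs3}

\begin{proof}[Proof of \eqref{upA}]
We may assume $n\ge4$. Take $r=\lfloor n/4\rfloor$ observations. Let $O$ be the list of readings of $\tilde w_1,\dots,\tilde w_{K_r}$ at precision $n/(32\sqrt{K_r})$, and let $\Lambda_O(f)$ be the sum of $f$ over these readings. By \eqref{readgrowth} and Lemma~\ref{key}, the two laws of $O$ are within $6e^{-n/2}$.

The error is at most the total reading error plus the mass of the unsampled atoms. Since $\sum_j\sqrt{\tilde w_j}\le\sqrt{K_r}$ and $K_r\le n$, \eqref{readerr} bounds the mean of the former by $C\E K_r/n$. The mean of the latter is $\E K_{r+1}-\E K_r\le\E K_r/r$, by concavity. The same bounds hold under $Q'$, and $\E'K_n\le\E K_n+n\delta_n$. Lemma~\ref{glue} completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{upB}]
As $\Omega_n(Q)\ge1/n$, we may assume that $n$ is large. Take $S$ and $M$ as in Lemma~\ref{hist}, and $\kappa=10^{-5}$. For $1\le s\le S$ put
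\[
a_s=2^{-s},\qquad\mu_s=(na_s)^{2/3},\qquad\lambda_s=\mu_s/a_s,\qquad B_s=\lfloor\kappa\mu_s/S\rfloor,
\]
and let $B_0=\lfloor\kappa n/S\rfloor$. Note that $\mu_s\lambda_s^2=n^2$ and $\mu_s\ge1/2$.

\medskip
\emph{Step 1: labelling the atoms.} Take $r_0=\lceil\sqrt n\rceil$ observations. Let $O_0$ be the list of readings of the sampled weights at precision $n/(64\sqrt{K_{r_0}})$. As above, the mean total reading error is at most
\begin{equation}\label{errbig}
C\,\E K_{r_0}/n\le C\,\E\sum_i\min\{1/n,\,w_i/\sqrt n\}\le C\,\Omega_n(Q).
\end{equation}
Give the sampled atoms the label $(0,1)$.

Label the other atoms independently, as follows. For an atom of weight $u^2$, with $u>0$, form $U_s=|u+\xi_s/\lambda_s|$ for $s=1,\dots,S$, and stop at the first $s$ with $U_s>a_s$. Round $\min\{U_s,2a_s\}$ up to a point $u_{s,j}=a_s(1+j/M)$, $1\le j\le M$, and assign the label $(s,j)$. If there is no such $s$, assign the label $\dagger$. Let $s^*$ be the stopping level, with $s^*=S$ for the label $\dagger$.

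For $f\in\mathcal L$ let $g(u)=f(u^2)/u^2$. Then
\begin{equation}\label{glip}
|g|\le1,\qquad|g(u)-g(u')|\le4|u-u'|/\max\{u,u'\}.
\end{equation}
This passage to size-biased weights also underlies the relative earthmover distance of Valiant and Valiant (2011). Put $g_{s,j}=g(u_{s,j})$ for $s\ge1$, and $g_{0,j}=g_\dagger=0$. We claim that for an unsampled atom
\begin{equation}\label{label}
\E\sup_{f\in\mathcal L}|g(u)-g_{\mathrm{label}}|+\E\,\mu_{s^*}^{-1}\le C\min\{1,(nu)^{-2/3}\}.
\end{equation}
The left side is at most $4$, so suppose $u>8/n$. Choose $t\le S$ with $u/4\le a_t<u/2$, and set $\Delta=\sum_{s\le t}|\xi_s|/\mu_s$. Then $\E\Delta\le C/\mu_t\le C(nu)^{-2/3}$, and $|U_s-u|\le a_s\Delta$ for $s\le t$. If $\Delta\le1/2$, then $U_t>a_t$, so we stop at some $s\le t$. Moreover $u\le2a_s(1+\Delta)$, because either $s=1$ or $U_{s-1}\le2a_s$. Hence $|u_{s,j}-u|\le a_s(2\Delta+1/n)$, and \eqref{glip} gives $|g(u)-g_{s,j}|\le8\Delta+4/n$. Since $\Pro(\Delta>1/2)\le2\E\Delta$, the claim follows.

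Let $Y_{s,j}$ be the total weight of the atoms labelled $(s,j)$, for $0\le s\le S$ and $1\le j\le M$. Thus $Y\in\Sigma_d$ with $d=(S+1)M$. Put
\[
T_s=1-\sum_{t<s}\sum_jY_{t,j},\qquad0\le s\le S+1.
\]
An atom of weight $x$ is unsampled with probability at most $e^{-\sqrt nx}$, and
\[
xe^{-\sqrt nx}\min\{1,(n^2x)^{-1/3}\}\le\omega_n(x).
\]
Multiply \eqref{label} by the weight of the atom and sum over unsampled atoms. Using $\sum_{s=1}^{s^*}\mu_s^{-1}\le C\mu_{s^*}^{-1}$, we obtain
\begin{equation}\label{errsmall}
\E\sup_{f\in\mathcal L}\Big|\sum_{i\text{ unsampled}}f(w_i)-\sum_{s,j}Y_{s,j}g_{s,j}\Big|+\E\sum_{s=1}^S\frac{T_s}{\mu_s}\le C\,\Omega_n(Q).
\end{equation}

\medskip
\emph{Step 2: moments of $Y$.} Call a monomial in $Y$ \emph{admissible} if its total degree is at most $B_0$ and, for each $s\ge1$, its degree in $Y_{s,1},\dots,Y_{s,M}$ is at most $B_s$. We show that for an admissible $Y^\alpha$ and a measurable $G$ with $|G|\le1$,
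\begin{equation}\label{monomial}
\big|\E[G(O_0)Y^\alpha]-\E'[G(O_0)Y^\alpha]\big|\le6e^{-n/2}.
\end{equation}
Take $|\alpha|$ further observations. Then $Y^\alpha$ is the conditional probability that they fall on atoms with a prescribed list of labels. Condition on the partition of all $r_0+|\alpha|\le n/4$ observations and on the weights of its blocks. If the list is incompatible with the partition, the conditional mean is zero. Otherwise it is the conditional mean of $G(O_0)$ multiplied by one label probability for each block that contains none of the first $r_0$ observations. At most $B_s$ of these factors belong to level $s$.

The probability of the label $(s,j)$ is the mean of a function of $s$ readings of one weight $x$. By \eqref{readgrowth} and $\sum_{t\le s}\lambda_t\le5\lambda_s$, it is entire in $x$ and bounded by $\exp(20\lambda_s|x|^{1/2})$. Therefore Lemma~\ref{key} applies, because
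\[
\sum_j\gamma_{\pi,j}^2\le\frac{n^2}{256}+400\sum_{s=1}^SB_s\lambda_s^2\le\Big(\frac1{256}+400\kappa\Big)n^2\le\frac{n^2}{64}.
\]
This proves \eqref{monomial}.

Now let $R(o,y)=\sum_\alpha G_\alpha(o)y^\alpha$ contain only admissible monomials, and suppose $|R(o,y)|\le2$ for all $o$ and all $y\in\Sigma_d$. Apply Markov's derivative inequality repeatedly on the cube $[0,1/d]^d$. It gives $|G_\alpha|\le2(2dB_0^2)^{B_0}$. There are at most $(d+1)^{B_0}$ monomials, so $\sum_\alpha\sup|G_\alpha|\le2n^{6B_0}\le2e^{6\kappa n}$. By \eqref{monomial},
\begin{equation}\label{admissible}
|\E R(O_0,Y)-\E'R(O_0,Y)|\le12e^{-n/4}.
\end{equation}

\medskip
\emph{Step 3: the output.} We estimate $Y$ in stick-breaking coordinates. Let $Z^{(s)}=(Y_{s,j}/T_s)_j\in\Sigma_M$ and $p_s=T_{s+1}/T_s$, both taken to be zero if $T_s=0$. Given $Y$, start from $N_0=B_0$ and define, for $s=0,\dots,S$,
\[
\bar N_s=\min\{N_s,B_s\},\qquad b_s=\Big\lfloor\frac{\bar N_s}{S+1}\Big\rfloor,\qquad N_{s+1}\sim\mathrm{Bin}(\bar N_s-b_s,\,p_s).
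\]
Given these numbers, obtain $\hat Z^{(s)}$ from $Z^{(s)}$ by Lemma~\ref{hist} with $b=b_s$, independently over $s$. The output is $O=(O_0,\hat Z^{(0)},\dots,\hat Z^{(S)})$. The random degrees $b_s$ serve to cancel the denominators $T_s$, as we now check.

Fix a measurable $G$ with $|G|\le1$. In $\E[G(O)\mid O_0,Y]$, replace the $S+1$ kernels by their polynomial approximations, and call the result $R(O_0,Y)$. For every $Y\in\Sigma_d$ the change is at most $(1+n^{-3})^{S+1}-1\le n^{-2}$. A path $(N_s)$ has probability
\[
\prod_{s=0}^S\binom{\bar N_s-b_s}{N_{s+1}}p_s^{N_{s+1}}(1-p_s)^{\bar N_s-b_s-N_{s+1}}.
\]
In $R$ it multiplies a polynomial of degree at most $b_s$ in each $Z^{(s)}$. Since $T_0=1$, it follows that $R$ is a combination, with coefficients depending on $O_0$, of terms
\[
\prod_{s=0}^ST_{s+1}^{N_{s+1}}\,T_s^{-\bar N_s}A_s
=T_{S+1}^{N_{S+1}}\prod_{s=1}^ST_s^{N_s-\bar N_s}\prod_{s=0}^SA_s .
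\]
Here $A_s$ is a monomial of degree $\bar N_s-N_{s+1}$ in $T_s,Y_{s,1},\dots,Y_{s,M}$. The right side is a polynomial in $Y$. The representation remains valid when some $T_s=0$, since paths with $N_s>0$ then contribute zero to both $R$ and the polynomial.

Variables of levels $s,\dots,S$ occur only in the factors $A_t$ with $t\ge s$ and the powers of $T_t$ with $t>s$. The degrees of these factors add up to $\bar N_s\le B_s$. So $R$ contains only admissible monomials, and $|R|\le2$. By \eqref{admissible}, the two laws of $O$ are within $12e^{-n/4}+2n^{-2}\le C/n$.

\medskip
\emph{Step 4: the error.} Put
\[
\hat Y_{s,j}=\hat Z^{(s)}_j\prod_{t<s}\Big(1-\sum_l\hat Z^{(t)}_l\Big),\qquad
\Lambda_O(f)=\sum_{x\in O_0}f(x)+\sum_{s,j}\hat Y_{s,j}\,g_{s,j}.
\]
Replace $\hat Z^{(s)}$ by $Z^{(s)}$ one level at a time, starting from $s=0$. This gives
\[
\sum_{s,j}(Y_{s,j}-\hat Y_{s,j})g_{s,j}=\sum_{s=0}^ST_s\sum_j\big(Z_j^{(s)}-\hat Z_j^{(s)}\big)(g_{s,j}-\bar g_s),
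\]
where $\bar g_s\in[-1,1]$ is the mean of $g$ under the label distribution built from $\hat Z^{(s+1)},\dots,\hat Z^{(S)}$. By \eqref{glip}, $|g_{s,j+1}-g_{s,j}|\le4/M$. Summation by parts therefore bounds the modulus of the last display by $4\sum_sT_s\|Z^{(s)}-\hat Z^{(s)}\|_*$, uniformly in $f$.

Let $\epsilon_s=T_s\,\E[(\bar N_s+1)^{-1}\mid Y]$. We have $p\,\E(\mathrm{Bin}(N,p)+1)^{-1}\le(N+1)^{-1}$ and $\bar N_s-b_s+1\ge(\bar N_s+1)S/(S+1)$. Hence
\[
\epsilon_0=\frac1{B_0+1},\qquad\epsilon_{s+1}\le\Big(1+\frac1S\Big)\epsilon_s+\frac{T_{s+1}}{B_{s+1}+1}\quad(s<S),
\]
and so $\epsilon_s\le CS(1/n+\sum_{t=1}^ST_t/\mu_t)$ for every $s\le S$. Since $b_s+1\ge(\bar N_s+1)/(S+1)$, Lemma~\ref{hist} yields
\[
\E\Big[\sum_{s=0}^ST_s\|Z^{(s)}-\hat Z^{(s)}\|_*\ \Big|\ Y\Big]\le CS^{5/2}\sum_{s=0}^S\epsilon_s\le CS^{9/2}\Big(\frac1n+\sum_{t=1}^S\frac{T_t}{\mu_t}\Big).
\]
Together with \eqref{errbig} and \eqref{errsmall}, this gives $\E\,\mathrm{err}\le CS^{9/2}\Omega_n(Q)$. The same argument applies under $Q'$. By Lemma~\ref{glue},
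\[
W(Q,Q')\le CS^{9/2}\{\Omega_n(Q)+\Omega_n(Q')\}.
\]

\medskip
\emph{Step 5: removing $Q'$.} We replace $\omega_n$ by a comparable polynomial, as is done for doubling weights (Mastroianni and Totik, 2000). Let $\psi(\phi)=\omega_n(\sin^2\phi)/\sin^2\phi$, extended by continuity. It equals $\min\{1/(nu^2),(nu)^{-2/3}\}$ at $u=\max\{|\sin\phi|,1/n\}$. Hence
\[
(1+n|t|)^{-2}\le\psi(\phi-t)/\psi(\phi)\le(1+n|t|)^2 .
\]
Convolve $\psi$ with the probability density on $[-\pi/2,\pi/2]$ proportional to $\{\sin(\lceil n/2\rceil t)/\sin t\}^4$, under which $(1+n|t|)^2$ has bounded mean. The result lies between $\psi/C$ and $C\psi$, the lower bound by Jensen's inequality. It is an even trigonometric polynomial of degree at most $n-1$ in $2\phi$. So it equals $p(\sin^2\phi)$ for a polynomial $p$ of degree at most $n-1$. Lemma~\ref{poly}, applied to the bounded polynomial $\sum_iw_ip(w_i)$, gives $\Omega_n(Q')\le C\Omega_n(Q)+Ce^{-n}\le C\Omega_n(Q)$.
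\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}]
With at most $k$ atoms, concavity gives $\Omega_n(Q)\le k\,\omega_n(1/k)=r(k,n)$, and $K_n\le k$. The upper bounds thus follow from Theorem~\ref{upper}.

For the lower bound, by \eqref{ranked}, it suffices to find two priors with at most $k$ atoms and a function $F$ on $\nabla$, $1$-Lipschitz for $\|\cdot\|_1$, such that
\begin{equation}\label{witness}
\delta_n(Q,Q')=0,\qquad\E F-\E'F\ge c\,r(k,n).
\end{equation}
We use independent coordinates with matching moments, as in Wu and Yang (2016). We then discard an exponentially unlikely excess of total mass, as in Bun, Kothari and Thaler (2018).

Take $c_0,C_0$ from Lemma~\ref{moments} and let $\ell_0=\lceil128/c_0\rceil$. Suppose first that $k\le\ell_0$, and use two atoms. Let $w_1$ be uniform on $[1/2,1]$ under $Q$, and follow the $n$-point Gauss quadrature rule of that law under $Q'$. Partition probabilities are polynomials of degree at most $n$ in $w_1$, so $\delta_n=0$. The distance from $w_1$ to the set of nodes has mean at least $c/n$ under $Q$ and vanishes under $Q'$. This proves \eqref{witness}.

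Now suppose $k>\ell_0$, and define
\begin{gather*}
J=\max\Big\{1,\min\Big\{\Big\lfloor\frac{k-1}{\ell_0}\Big\rfloor,\Big\lfloor\Big(\frac{n^2}k\Big)^{1/3}\Big\rfloor\Big\}\Big\},\qquad
\ell=\Big\lfloor\frac{k-1}J\Big\rfloor,\qquad d=J\ell,\\
D=\lceil100n/J\rceil,\qquad A=\big\lceil32n/\sqrt{dJ}\,\big\rceil+2J+\big\lceil\sqrt{C_0}\,\big\rceil,\qquad\varepsilon=1/(32dA^2).
\end{gather*}
Then $J\le n$, $\ell\ge\ell_0$ and $(k-1)/2\le d\le k-1$. Checking the ranges $k\le\sqrt n$, $\sqrt n\le k\le n^2$ and $k\ge n^2$ separately shows that $A\le C/r(k,n)$.

\medskip
\emph{Step 1: two laws with equal moments.} By Carath\'eodory's theorem there is a law on $\{0,1\}^J$ whose marginals on at most $J/100$ coordinates are all uniform, and whose support $\mathcal C$ satisfies
\[
|\mathcal C|\le\sum_{i\le J/100}\binom Ji\le(100e)^{J/100}\le e^{0.06J}.
\]
A uniform point of $\{0,1\}^J$ has mean Hamming distance at least $J/8$ from $\mathcal C$. Indeed, $\mathcal C$ is a single point if $J<100$. Otherwise, by Hoeffding's inequality, the distance is at most $J/4$ with probability at most $e^{0.06J-J/8}\le1/2$.

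Given $b\in\{0,1\}^J$, let $x\in[0,\infty)^d$ have independent coordinates
\[
x_{j,l}=\varepsilon(A+2j+t_{j,l})^2,\qquad t_{j,l}\sim\tau_{b_j},\qquad1\le j\le J,\quad1\le l\le\ell.
\]
Write $\E_{\rm u}$ when $b$ is uniform and $\E_{\mathcal C}$ when $b$ has the law supported on $\mathcal C$. In a monomial in $x$ of degree at most $n$, at most $n/D\le J/100$ exponents exceed $D$. Its conditional mean therefore depends on at most $J/100$ coordinates of $b$. Hence $\E_{\rm u}q=\E_{\mathcal C}q$ for every polynomial $q$ in $x$ of degree at most $n$.

\medskip
\emph{Step 2: a function that separates them.} Let $x_j^*=\varepsilon(A+2j+\frac13)^2$, $\eta=\varepsilon A/6$ and $f_j(y)=(\eta-|y-x_j^*|)_+$. Every possible coordinate has the form $\varepsilon u^2$ with $u\in\frac13\mathbb Z$. Those different from $x_j^*$ are therefore at distance at least $2\eta$ from it. Moreover, $x_{j',l}=x_j^*$ only if $j'=j$ and $t_{j,l}=\frac13$. The $f_j$ are positive on disjoint intervals, and they vanish at zero and on $[1/2,\infty)$. For a summable nonnegative vector $y$ put
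\[
\beta_j(y)=\min\Big\{1,\frac2{c_0\ell\eta}\sum_if_j(y_i)\Big\},\qquad
\Phi(y)=\frac1J\min_{b'\in\mathcal C}\sum_{j=1}^J|\beta_j(y)-b_j'|.
\]
Then $\Phi$ is symmetric and takes values in $[0,1]$. Since $\sum_j|f_j'|\le1$, it is Lipschitz for $\|\cdot\|_1$ with constant $2/(c_0d\eta)=384A/c_0$.

If $b_j=0$ then $\beta_j(x)=0$. If $b_j=1$, Chebyshev's inequality shows that $\beta_j(x)=1$ except with probability at most $4/(c_0\ell)\le1/32$. Consequently
\begin{equation}\label{gap}
\E_{\rm u}\Phi-\E_{\mathcal C}\Phi\ge\tfrac18-\tfrac2{32}=\tfrac1{16}.
\end{equation}

\medskip
\emph{Step 3: the constraint on total mass.} Let $\mathcal T=\{x\in[0,\infty)^d:\|x\|_1\le1/2\}$. Suppose that a polynomial $q$ of degree at most $n$ satisfies $|q-\Phi|\le1/64$ on $\mathcal T$. Put $V=\sum_{j,l}t_{j,l}^2/(4dA^2)$. Since $A+2j\le2A$, we have $\|x\|_1\le(1+V)/4$, so $V>1$ outside $\mathcal T$. There, Chebyshev's bound on the growth of polynomials, applied on the ray through $x$, gives
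\[
|q(x)|\le2(8\|x\|_1)^n\le2(4V)^n\le2e^{2nV}.
\]
Let $\gamma=2dA^2/D$. As $dJA^2\ge1024n^2$ and $D\le101n/J$, we have $\gamma\ge20n$. By Lemma~\ref{moments} and the inequality $e^y\le1+ye^y$, under either law
\[
\E e^{\gamma V}\le\Big(1+\frac{C_0}{2D}\Big)^d\le e^{\gamma/4}.
\]
Hence $\E[e^{2nV};V>1]\le e^{2n-3\gamma/4}\le e^{-13n}$. Since $q$ has the same mean under both laws,
\[
\E_{\rm u}\Phi-\E_{\mathcal C}\Phi\le\tfrac2{64}+6e^{-13n}<\tfrac1{16},
\]
contrary to \eqref{gap}.

So $\Phi$ is at uniform distance at least $1/64$ on $\mathcal T$ from the polynomials of degree at most $n$. By the Hahn--Banach and Riesz theorems, there are two probability measures on $\mathcal T$ with the same moments up to order $n$ whose means of $\Phi$ differ by at least $1/32$. Append the coordinate $1-\|x\|_1\ge1/2$, which leaves $\Phi$ unchanged, and rank. This gives two priors with at most $d+1\le k$ atoms. The probability of each partition of $n$ observations is a polynomial of degree at most $n$ in $x$, so $\delta_n=0$. Thus \eqref{witness} holds with $F=c_0\Phi/(384A)$.
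\end{proof}

\begin{proof}[Proof of Theorem~\ref{growth}]
For $x\in(0,1]$, take the point of $[\sqrt n,n^2]$ nearest to $1/x$, and a power of two $m$ in that interval within a factor two of it. Then
\[
\omega_n(x)\le C(nm)^{-2/3}\{1-(1-x)^m\}.
\]
Summing over the $O(\log n)$ possible values of $m$ gives $\Omega_n(Q)\le C\rho_n\log n$. The upper bound follows from \eqref{upB}.

For the lower bound, fix an integer $k\in[\sqrt n,n^2]$ and let $p=\{\varphi(k)-1\}/(k-1)\le1$. Mix each of the priors in \eqref{witness}, with weight $p$, with the prior that has a single atom. The two mixtures have $\delta_n=0$. By concavity and monotonicity of $\varphi$, both satisfy
\[
\E K_m\le1+p(\min\{m,k\}-1)\le\varphi(m).
\]
Their means of $F$ differ by at least $cp(k/n^2)^{1/3}\ge c\{\varphi(k)-1\}/(nk)^{2/3}$. Finally, $\varphi(k)-1\ge\varphi(k)\{\varphi(2)-1\}/2$, and we maximise over $k$.
\end{proof}

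\subsection{Proofs of Section~\ref{sb}}\label{proofs4}

Constants may now depend on $\theta$ and $\sigma$. Let $\nu$ be a nonzero measure on $(0,1)$ with finite first moment. It generates a random partition of $n$ as follows: when $m$ items remain, remove a block of size $a$ with probability
\begin{equation}\label{decrement}
\binom ma\frac{\int x^a(1-x)^{m-a}\,\nu(dx)}{\int\{1-(1-x)^m\}\,\nu(dx)},\qquad1\le a\le m.
\end{equation}
If $\nu$ is finite, these are the block sizes for iid length variables with law proportional to $\nu$, as one sees by considering the first occupied stick. If $\nu[x,1)=x^{-\sigma}(1-x)^\theta$, with $0\le\sigma<1$ and $\theta>0$, they are the block sizes for the Pitman--Yor process (Gnedin and Pitman, 2005, Section~8). For $m\le n$, \eqref{decrement} depends only on the moments of $\nu$ of orders $1,\dots,n$.

\begin{proof}[Proof of Theorem~\ref{stick}]
(i) Given their directing measure, the length variables are iid, with some mean $\bar v>0$. The conditional mean of $K_n$ is at most $n$. For every integer $J\ge0$ it is also at most $J+n(1-\bar v)^J$. Taking $J=\lceil\log n/\bar v\rceil$ bounds it by
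\[
(2+\log n)\min\{n,1/\bar v\}\le\frac{2(2+\log n)}{\bar v+1/n}.
\]
By Jensen's inequality, $\E(\bar v+1/n)^{-1}\le\E(v_1+1/n)^{-1}\le C\log n$. Now apply \eqref{upA}.

\medskip
(ii) Repeat the proof of \eqref{upA}, this time reading $\tilde w_j$ at precision $n/(64j)$. Lemma~\ref{key} still applies, because $\sum_j\{n/(16j)\}^2\le n^2/64$. By \eqref{readerr} and Jensen's inequality,
\[
\E\,\mathrm{err}\le\frac Cn\sum_{j\le r}j\,\big(\E[\tilde w_j;K_r\ge j]\big)^{1/2}+\frac{C\,\E K_r^3}{n^2}+\Pro(K_{r+1}>K_r).
\]
For the Dirichlet process, $\E\tilde w_j=\theta^{j-1}/(\theta+1)^j$, $\E K_r^3\le C(\log n)^3$ and $\Pro(K_{r+1}>K_r)=\theta/(\theta+r)$. So the right side is at most $C/n$. Now $\E[\tilde w_j;K_r\ge j]$ is the probability that $X_{r+1}$ repeats the $j$th distinct value among $X_1,\dots,X_r$. The right side is thus determined by the law of $r+1\le n$ observations, and is the same under $Q'$. Lemma~\ref{glue} gives the upper bound.

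For the lower bound we may take $n$ large, since $W_n(Q)$ is nonincreasing in $n$. Let $\nu_n$ be the $n$-point Gauss rule of $Be(1,\theta)$, and let $Q'$ have iid length variables with law $\nu_n$. By \eqref{decrement}, $\delta_n(Q,Q')=0$. As $\nu_n$ converges weakly to $Be(1,\theta)$, we have $\nu_n(1/2,1)\ge2^{-\theta-1}$ for large $n$. With at least this probability, the largest weight under $Q'$ is $v_1$, which is a node.

Under $Q$ the largest weight has an absolutely continuous law. The $\varepsilon/n$-neighbourhood of the nodes has Lebesgue measure at most $2\varepsilon$. For a small $\varepsilon$ depending only on $\theta$, it therefore has probability at most $2^{-\theta-2}$ under that law. So every coupling has $|w_1-w_1'|\ge\varepsilon/n$ with probability at least $2^{-\theta-2}$, and \eqref{ranked} gives the claim.

\medskip
(iii) The upper bound is Theorem~\ref{growth} with $\varphi(m)=\E K_m$. For the lower bound, let $\nu[x,1)=x^{-\sigma}(1-x)^\theta$ and consider the finite measure
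\[
\chi(dx)=x\,\nu(dx)=x^{-\sigma}(1-x)^\theta\Big(\sigma+\frac{\theta x}{1-x}\Big)dx .
\]
Let $\chi_n$ be its Gauss rule with nodes $x_1,\dots,x_n$. Put $\nu_n(dx)=\chi_n(dx)/x$, and let $Q'$ have iid length variables with law proportional to $\nu_n$. Then $\delta_n(Q,Q')=0$ by \eqref{decrement}.

We first bound the total mass of $\nu_n$. Multiplying a weight function by a positive increasing continuous function moves each zero of its orthogonal polynomials to the right (Szeg\H o, 1975, Theorem~6.12.2). The $n$th orthogonal polynomial of $x^{-\sigma}(1-x)^\theta$ is ${}_2F_1(-n,n+\theta+1-\sigma;1-\sigma;x)$. Its linear coefficient therefore gives
\[
\sum_l\frac1{x_l}\le\frac{n(n+\theta+1-\sigma)}{1-\sigma}\le Cn^2 .
\]
Let $p(x)=\prod_l(1-x/x_l)$. Then $1-p(x)^2\le\min\{1,2x\sum_l1/x_l\}$. The Gauss rule is exact for the polynomial $\{1-p(x)^2\}/x$, so
\[
\nu_n(0,1)=\int(1-p^2)\,d\nu\le\int\min\{1,Cn^2x\}\,\nu(dx)\le Cn^{2\sigma}.
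\]
Hence $\E'v_1=\chi(0,1)/\nu_n(0,1)\ge cn^{-2\sigma}$.

Let $L_j=\prod_{i\le j}(1-v_i)$ under $Q'$. Restarting at the first $j$ with $L_j\le y$ shows that $\E'\sum_{j\ge0}L_j1\{L_j\le y\}\le y/\E'v_1$ for every $y>0$. The $j$th stick-breaking weight is $v_jL_{j-1}$, with $v_j$ independent of $L_{j-1}$. Taking $y=t/v$ and integrating over the law of a length variable $v$, we obtain
\[
\E'\sum_iw_i1\{w_i\le t\}\le t/\E'v_1\le Ctn^{2\sigma}.
\]
For $0<t<1$, let $f(x)=\min\{x,(t-x)_+\}$, which belongs to $\mathcal L$. Under $Q$ we have $\tilde w_1\sim Be(1-\sigma,\theta+\sigma)$, so $\E\sum_if(w_i)\ge\Pro(\tilde w_1\le t/2)\ge ct^{1-\sigma}$. With $t=\varepsilon/n^2$, \eqref{dual} and \eqref{ranked} give
\[
2W(Q,Q')\ge(c\,\varepsilon^{1-\sigma}-C\varepsilon)\,n^{-2(1-\sigma)}.
\]
The first factor is positive for a sufficiently small fixed $\varepsilon$, which completes the proof.
\end{proof}

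\end{document}
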